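# The Optimal Error Exponent for Clustering Interactions of Finitely Many Types in Nonuniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Lubberts showed that the interactions of a blockmodel hypergraph can be clustered perfectly by type when they are sufficiently numerous. We determine how many are needed when the labels are random, the parameters are known, and the types come from a fixed finite list scaled by a factor $k\le n^{1/2-c_0}$. Suppose there are $n$ nodes and $m$ interactions, with $1\ll\lambda=mk^2/n=O(\log n)$. Away from finitely many critical node degrees, we give an explicit exponent $I$ such that perfect clustering has a sharp threshold at $\lambda I=\log m$. Below the threshold, the least achievable number of errors is $me^{-\lambda(I+o(1))}$. The exponent can be discontinuous: in one of Chan and Lubberts' examples, for a range of $k$, the optimal number of errors falls at the threshold from a fixed power of $m$ to zero.

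## 1 Introduction

In the interaction hypergraphs of Chan and Lubberts (2025), the objects to be clustered are the hyperedges. Each node has a hidden class, and the *type* of an interaction records how many nodes it takes from each class. Chan and Lubberts recover the partition by type from a spectral embedding, and suggest that their signal strength condition could be improved. For interactions of size of order $k$, that condition requires $m\gg n^2k^3\log^2m$.

We find the limit of such improvements when the types are $k$ times a fixed list of vectors, as in both of their examples. We take the labels to be random and the parameters known, and we allow $k$ to range from $1$ to $n^{1/2-c_0}$. Under Assumption 1 below, our matching bounds show three things.

- **Interactions can be much cheaper to cluster than nodes.** Whenever the exponent is positive, order $n\log n/k^2$ interactions suffice. Merely seeing every node takes order $n\log n/k$.
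- **The exponent is a transport cost when node degrees grow.** To confuse two types, one must relabel enough nodes of a single interaction to turn one type into the other.
- **The exponent can jump.** Since types are exact counts, the other nodes of an interaction can determine the class of the last one. This information becomes available at explicit node degrees of order $\log k$. Below those degrees, no procedure can use it to improve the exponent.

Sharp thresholds for recovering the *nodes* are known for blockmodels with independent hyperedges of bounded size (Kim et al., 2018; Zhang and Tan, 2023; Gaudio and Joshi, 2023), including nonuniform ones (Dumitriu and Wang, 2023). See Fernandez et al. (2026) for weak recovery. The general exact recovery thresholds use the Chernoff–Hellinger divergence of Abbe and Sandon (2015), whose scheme of a rough estimate followed by local tests we also follow. Recovering nodes from observed types is the pooled data problem (El Alaoui et al., 2019).

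The closest results concern bipartite blockmodels, where the incidence matrix has independent entries. Zhou and Amini (2020) obtain optimal error rates when both sides can be estimated consistently, and Ndaoud et al. (2022) give sufficient conditions for recovering one side. Those models have no exact counts, which are the source of the jump and the main obstacle to a lower bound. We handle them by combining pinning (Montanari, 2008; Raghavendra and Tan, 2012) with a decomposition from the analysis of privacy by shuffling (Balle et al., 2019; Feldman et al., 2021). For node degrees of constant order, the testing problem at which we arrive is a Poisson version of the anonymous detection problem of Chen and Wang (2019), and the form of (3) below comes from their work.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

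## 2 Model and notation

### 2.1 Notation

Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $|v|$ for the $\ell_1$ norm of a vector or array, and $\mathbf 1_r$ for the $r$th unit vector. The law of independent Poisson variables with mean vector $v$ is $\mathrm{Poi}(v)$. For discrete laws, $\mathrm{aff}(P,Q)=\sum_x\min\{P(x),Q(x)\}$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

For nonnegative vectors $u,v$, put
$$H_s(u,v)=\sum_j\big(su_j+(1-s)v_j-u_j^sv_j^{1-s}\big),\qquad \mathrm{CH}(u,v)=\sup_{0<s<1}H_s(u,v).$$
For Poisson laws, the theorem of Chernoff (1952) says that
$$\mathrm{aff}\big(\mathrm{Poi}(Lu),\mathrm{Poi}(Lv)\big)\le e^{-L\,\mathrm{CH}(u,v)},\tag{1}$$
with equality up to a factor $e^{o(L)}$ as $L\to\infty$ with $u,v$ fixed.

### 2.2 Scaled interaction hypergraphs

**Definition 1 (Scaled Hyper-SBM).** Fix distinct nonzero *shapes* $t_1,\dots,t_K\in\mathbb Z_{\ge0}^d$, and positive probability vectors $\rho$ on $[d]$ and $q$ on $[K]$. Draw node labels $z_1,\dots,z_n$ independently from $\rho$, conditioned on each class $\mathcal C_r$ having size $n_r$ within $n^{2/3}$ of $\rho_rn$. Draw $a_1,\dots,a_m$ independently from $q$. Independently for each $p$, the interaction $e_p$ takes a uniform subset of $kt_{a_pr}$ nodes from each class $r$. Only $e_1,\dots,e_m$ are observed.

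Given the labels, this is the Hyper-SBM of Chan and Lubberts with type vectors $kt_{a_p}$. The loss of an estimator $\hat a\in[K]^m$ is
$$\mathrm{Err}(\hat a)=\min_{\sigma\in S_K}\#\{p:\sigma(\hat a_p)\ne a_p\},$$
and *perfect clustering* means $\mathrm{Err}=0$. Define
$$D=\frac{mk}{n},\qquad \lambda=kD,\qquad w_r=\Big(\frac{q_at_{ar}}{\rho_r}\Big)_{a\in[K]},\qquad g_a=\sum_rt_{ar}w_r.$$
On average, a node of class $r$ lies in about $Dw_{rb}$ interactions of shape $b$, and an interaction of shape $a$ meets about $\lambda g_{ab}$ of them.

We suppose that the $w_r$ are nonzero and distinct. This holds whenever the shapes span $\mathbb R^d$, as they must for Chan and Lubberts' condition number to be finite. We also suppose that two shapes have the same size $|t_a|$, since otherwise size alone gives the clustering.

**Assumption 1 (Scaling).** For a constant $c_0>0$ we have $k\le n^{1/2-c_0}$, $\lambda\to\infty$ and $\lambda=O(\log n)$. Either $k$ is constant, in which case we set $\delta=\infty$, or
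$$k\to\infty,\qquad D\to\delta\in[0,\infty],\qquad \frac{\log k}{D}\to\beta\in[0,\infty],$$
where $\beta$ is none of the *critical values* $\mathrm{CH}(w_r,w_{r'})$, $r\ne r'$.

In particular, $m\ge n^{2c_0}$ for large $n$, and $\log m\asymp\log n$. The next definition describes what an interaction reveals about one of its nodes.

**Definition 2 (Marks).** For $t_{ar}>0$, define the *mark* $\chi(a,r)$ as follows.

- If $k$ is constant, $\chi(a,r)=kt_a-\mathbf 1_r$.
- If $k\to\infty$, call distinct classes $r,r'$ *adjacent* when $\mathrm{CH}(w_r,w_{r'})<\beta$. Restrict this graph to the classes occurring in $t_a$. Then $\chi(a,r)$ is the pair consisting of $a$ and the connected component of $r$.

Let $\nu_r$ be the vector, indexed by marks, with entry $w_{ra}$ at each $\chi(a,r)$ and zeros elsewhere.

If $\beta=\infty$, and in particular if $\delta<\infty$, marks are just shapes and $\nu_r=w_r$.

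## 3 Theoretical Properties

For $a\ne b$ with $|t_a|=|t_b|$, we define $I_{ab}$ according to the limiting degree $\delta$.

If $\delta=\infty$, let
$$I_{ab}=\min_\pi\ \sup_{0<s<1}\ \sum_{r,r'}\pi_{rr'}H_s(\nu_r,\nu_{r'}).\tag{2}$$
Here $\pi\ge0$ has row sums $t_a$ and column sums $t_b$. When $k$ is constant, we also require $k\pi$ to have integer entries.

If $0<\delta<\infty$, let $P_r=\mathrm{Poi}(\delta w_r)$ and
$$I_{ab}=\frac1\delta\inf\ \max\Big\{\sum_rt_{ar}\mathrm{KL}(Q_r\|P_r),\ \sum_rt_{br}\mathrm{KL}(Q'_r\|P_r)\Big\}.\tag{3}$$
The infimum is over laws on $\mathbb Z_{\ge0}^K$ with $\sum_rt_{ar}Q_r=\sum_rt_{br}Q'_r$.

If $\delta=0$, let
$$I_{ab}=\mathrm{CH}(g_a,g_b).\tag{4}$$

In every case, set $I=\min I_{ab}$. We evaluate it for the shapes in the two examples of Chan and Lubberts, where $\rho=(1/2,1/2)$.

**Example 1.** Take shapes $(1,0),(0,1),(1,1)$ with probabilities $\alpha,\alpha,1-2\alpha$. Then $w_1=(2\alpha,0,2-4\alpha)$ and $w_2=(0,2\alpha,2-4\alpha)$, so the critical value is $2\alpha$. If $k\ge2$ is constant or $\beta<2\alpha$, then $\nu_1,\nu_2$ have disjoint supports and $I=2-2\alpha$. If $\beta>2\alpha$, then $I=2\alpha$.

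**Example 2.** Take equally likely shapes $(2,1),(1,2)$. Then $w_1=(2,1)$, $w_2=(1,2)$, $g_1=(5,4)$ and $g_2=(4,5)$. The critical value is $h=3-2\sqrt2$. For $\delta=\infty$, formula (2) reduces to $\mathrm{CH}(\nu_1,\nu_2)$. This equals $1$ if $k=1$, equals $3$ if $k\ge2$ is constant or $\beta<h$, and equals $h$ if $\beta>h$. The exponent therefore jumps by a factor of about $17.5$ as $D$ crosses $h^{-1}\log k$. For $\delta=0$ we get $I=9-4\sqrt5$.

**Theorem 3 (Optimal clustering of interactions).** Consider the model of Section 2.2 under Assumption 1, and fix $\varepsilon>0$.

(a) If $\limsup\lambda I/\log m<1$, then every estimator satisfies
$$\mathrm{Err}\ge me^{-\lambda(I+\varepsilon)}$$
with high probability. In particular, perfect clustering fails with high probability.

(b) There is an estimator, using the model parameters, that satisfies
$$\mathrm{Err}\le me^{-\lambda(I-\varepsilon)}$$
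with high probability. In particular, perfect clustering is achievable if $\liminf\lambda I/\log m>1$. The estimator runs in polynomial time if $k\to\infty$, or if $k$ is constant and $\Sigma=\sum_aq_a\big(k^2t_at_a^\top-k\,\mathrm{diag}(t_a)\big)$ is nonsingular.

**Remark 4.** The proof of (a) needs only that adjacent classes have $\mathrm{CH}<\beta$, and the proof of (b) only that nonadjacent classes have $\mathrm{CH}>\beta$. So at a critical $\beta$, part (a) holds as stated, and part (b) holds with "$\le\beta$" in Definition 2.

**Corollary 5 (Thresholds in Example 2).** In Example 2, suppose $mk^2/(n\log m)\to c\in(0,\infty)$. Perfect clustering is achievable with high probability if $c>c^*$, and fails with high probability if $c<c^*$, where $c^*$ is as follows.

| Scale $k$ | $c^*$ |
|---|---|
| $k=1$ | $1$ |
| constant $k\ge2$ | $1/3$ |
| $1\ll k\ll\log n$, with $k\log k/\log n\to\gamma\in[0,\infty]$ | $\min\{1/h,\ \max\{1/3,\ \gamma/h\}\}$ |
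| $\log n\ll k\le n^{1/2-c_0}$ | $9+4\sqrt5$ |

In the third row, if $h/3<\gamma<1$, then for every $c<c^*$ each estimator makes at least $m^{1-\gamma}$ errors with high probability.

The estimator in part (b) is outlined below and specified in the Appendix.

> **Algorithm 1: Clustering by marks**
>
> 1. Fit a rough classifier on a pilot sample of $o(m)$ interactions.
> 2. Estimate the mark of each remaining interaction at each of its nodes.
> 3. For each $p$, tabulate the estimated marks that other interactions leave on the nodes of $e_p$.
> 4. Among shapes of the right size, choose the one with the largest Poisson likelihood, allowing a small fraction of the marks to be deleted.

## 4 Discussion

For a fixed list of shapes with $I>0$, the requirement $m\gg n^2k^3\log^2m$ can be lowered to order $n\log n/k^2$ and no further. Chan and Lubberts also anticipated that weaker notions of clustering would need less signal. Theorem 3 quantifies this: when $I>0$, a vanishing fraction of errors is achievable however slowly $\lambda$ grows.

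The theorem does not cover a growing number of shapes, shapes of vanishing frequency, or unknown parameters. At a critical $\beta$ we have only the two bounds of Remark 4, and the behavior inside that window remains open. For constant $k$ with singular $\Sigma$, such as $k=3$ in Example 2, our pilot step uses exhaustive search.

## Appendix A. Proofs

We call a quantity *negligible* if it is $O(n^{-c})$ for some constant $c>0$. Since $e^{o(\lambda)}=n^{o(1)}$, a negligible quantity remains so after multiplication by $e^{o(\lambda)}$.

For a shape $a$, form an array with independent rows, $kt_{ar}$ of which have law $\mathrm{Poi}(D\nu_r)$ for each $r$. Its total mean is $\lambda|g_a|$. The *histogram* of an array is the multiset of its rows. Let $M_a$ be the law of this histogram, and write $M_a(x)$ for the mass it gives to the histogram of $x$.

Fix $C$ so large that $M_a\{|x|>C\lambda\}$, and the probability that more than $C\lambda$ interactions meet $e_p$, are both at most $e^{-\lambda(1+\max I_{ab})}$. Poisson and binomial tail bounds allow this.

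**Lemma 6 (The Poisson experiment).**

(i) There are $e^{o(\lambda)}$ histograms with a given number of rows and $|x|\le C\lambda$.

(ii) If $0\le y\le x$ entrywise and $0<\eta<1$, then $M_a(y)\ge\eta^{|x-y|}e^{-\eta\lambda|g_a|}M_a(x)$.

(iii) If $a\ne b$ and $|t_a|=|t_b|$, then $\mathrm{aff}(M_a,M_b)=e^{-\lambda(I_{ab}+o(1))}$.

*Proof.* (i) For every $s>0$, the number is at most $e^{sC\lambda}\prod_{v\ne0}(1-e^{-s|v|})^{-1}$. The product runs over possible nonzero rows and is finite.

(ii) Delete each counted item independently with probability $\eta$. This turns the histogram of $x$ into that of $y$ with probability at least $\eta^{|x-y|}(1-\eta)^{|y|}$. The thinned array is Poisson with its means multiplied by $1-\eta$. So it has the histogram of $y$ with probability exactly $M_a(y)(1-\eta)^{|y|}e^{\eta\lambda|g_a|}$. Comparing the two expressions gives (ii).

(iii) We will use that a transportation polytope with integer margins, possibly with parallel routes, has integer vertices. By rounding the coefficients of a convex combination, each of its points is a limit, as $k\to\infty$, of points of the polytope with coordinates in $k^{-1}\mathbb Z$.

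*Case $\delta=\infty$.* Here $k=o(\lambda)$. The affinity of the histograms equals that of the randomly shuffled arrays. Each shuffled array is a uniform mixture of at most $d^{k|t_a|}=e^{o(\lambda)}$ product laws, one for each assignment of classes to rows. Up to a factor $e^{o(\lambda)}$, the affinity is therefore the largest affinity between two such products.

Suppose $k\pi_{rr'}$ rows have class $r$ in the first product and class $r'$ in the second. The sums over these groups of rows are sufficient. So the affinity, call it $f(\pi)$, is that between Poisson laws with means $\lambda(\pi_{rr'}\nu_r)_{r,r'}$ and $\lambda(\pi_{rr'}\nu_{r'})_{r,r'}$. Now (1) gives the upper bound, and also the lower bound for constant $k$.

For $k\to\infty$, take admissible $\pi^{(k)}$ converging to a minimizer $\pi^*$ of (2). By thinning, $f$ is nonincreasing in each entry. Hence for fixed $\eta>0$ and large $k$ we have $f(\pi^{(k)})\ge f(\pi^*+\eta)$, with $\eta$ added entrywise. Apply (1) and let $\eta\downarrow0$.

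*Case $0<\delta<\infty$.* Here $\lambda\sim\delta k$. For $|x|=O(\lambda)$, replacing $D$ by $\delta$ changes $M_a(x)$ by a factor $e^{o(\lambda)}$. By (i), a histogram with $|x|\le C\lambda$ splits into classwise histograms in $e^{o(\lambda)}$ ways. By the method of types, a split with empirical laws $Q_r$ has probability at most $\exp(-k\sum_rt_{ar}\mathrm{KL}(Q_r\|P_r))$. Two splits of one histogram, for $a$ and for $b$, satisfy the constraint in (3). Summing over histograms gives the upper bound.

For the lower bound, take nearly optimal $Q_r,Q'_r$. Move all their mass outside a large finite set to $0$. This preserves the constraint and changes the finite divergences arbitrarily little. With $\mu=\sum_rt_{ar}Q_r$, the array
$$\big(t_{ar}Q_r(y)\,t_{br'}Q'_{r'}(y)/\mu(y)\big)_{r,r',y}$$
transports $t_a$ to $t_b$ along routes indexed by $y\in\mathrm{supp}\,\mu$. Round it within its support to multiples of $1/k$. This gives a single histogram with a split for each shape. By Stirling's formula, their probabilities have the exponents in (3), up to an arbitrarily small error.

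*Case $\delta=0$.* The column sums have law $\mathrm{Poi}(\lambda g_a)$, so (1) gives the upper bound. Given the column sums, the items choose rows independently, each row having probability at most $1/k$. If there are at most $C\lambda$ items, they occupy distinct rows with probability at least $(1-CD)^{C\lambda}=e^{-o(\lambda)}$. In that event the column sums determine the histogram. The lower bound follows from (1). ∎

Let $X_p$ be the array whose $(i,\chi)$ entry, for $i\in e_p$, counts the $j\ne p$ with $e_j\cap e_p=\{i\}$ and $\chi(a_j,z_i)=\chi$. Call $p$ *simple* if no other interaction shares two or more nodes with $e_p$. The *pattern* of a simple $p$ records which $e_j$ meet $e_p$, at which nodes, and with which marks.

**Lemma 7 (Local law).** Given $z$ and $e_p$, a pattern with array $x$, where $|x|\le C\lambda$, has probability
$$\prod_{i\in e_p}e^{-D|\nu_{z_i}|}\prod_\chi\big(D\nu_{z_i}(\chi)/m\big)^{x_{i\chi}},$$
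up to a uniformly negligible relative error. Given $z$ and $a_p=a$, the probability that $X_p$ has the histogram of $x$ is $(1+o(1))M_a(x)$, with or without requiring that $p$ be simple.

*Proof.* For $j\ne p$ and $i\in e_p$,
$$\mathbb P\big(a_j=b,\ e_j\cap e_p=\{i\}\mid z,e_p\big)=\frac{Dw_{z_ib}}m\big(1+O(n^{-1/3}+k^2/n)\big).$$
An intersection of two or more nodes has probability $O(k^4/n^2)=O(\lambda^2/m^2)$. Multiplying over $j$ gives the formula, with relative error $O(\lambda n^{-1/3}+\lambda^2/m)$. The same holds if larger intersections are allowed and ignored. Finally, there are $(1+o(1))m^{|x|}/\prod x_{i\chi}!$ patterns with array $x$. ∎

Write $P\preceq P'$ if $P(E)\le e^{o(\lambda)}P'(E)+o(1)$ uniformly over events $E$. Negligible changes to either law in total variation preserve this relation. The next lemma shows that the exact counts reveal too little beyond the marks to affect the exponent.

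**Lemma 8 (Masking).** Let $k\to\infty$. Let $z$ be an exchangeable labeling of $n-O(k)$ nodes with class sizes $n_r=\rho_rn+O(n^{2/3})$. Let $F$ consist of $m-O(\lambda)$ interactions drawn as in Definition 1, together with their shapes. For $j\le J=O(\lambda)$, suppose that $\chi(b_j,r_j)=\chi(b_j,r'_j)$.

Given $z$, draw further independent uniform sets $f_j$. Their types are $kt_{b_j}-\mathbf 1_{r_j}$ under $P$, and $kt_{b_j}-\mathbf 1_{r'_j}$ under $P'$. Then the laws of $(F,f_1,\dots,f_J)$ satisfy $P\preceq P'$, uniformly in these choices.

*Proof.* If no classes are adjacent, the laws agree. Otherwise $\beta>0$, so $D=O(\log k)$.

*Step 1: pinning.* Given $z$, draw independent *pins* $\xi_{r,1},\xi_{r,2},\dots$ uniformly from each $\mathcal C_r$. Let $\mathcal F_T$ be generated by $F$ and the first $T$ pins of each class, and put
$$\Phi(T)=\sum_r\mathrm{Ent}(\xi_{r,T+1}\mid\mathcal F_T),$$
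where $\mathrm{Ent}$ is Shannon entropy. By exchangeability, $\Phi$ is nonincreasing. Each summand lies between $\mathbb E\log n_r$ and $\log n$, so $\Phi$ varies by $O(1)$ in total.

Let $N=Jk\max_a|t_a|$. By pigeonhole, there is a deterministic $T=O(N^2n^{c_0/2})=o(n^{1-c_0})$ with
$$\Phi(T)-\Phi(T+N)=O(n^{-c_0/2}/N).$$
Let $\mu_r$ be the law of $\xi_{r,T+1}$ given $\mathcal F_T$.

Consider the next $N$ pins of every class. By exchangeability, the entropy of one such pin of class $r$, given $\mathcal F_T$ and any of the others, is at least $\mathrm{Ent}(\xi_{r,T+N+1}\mid\mathcal F_{T+N})$. The chain rule then bounds the expected divergence of their conditional joint law from $\bigotimes_r\mu_r^{\otimes N}$ by $N(\Phi(T)-\Phi(T+N))$. This is negligible.

Build the $f_j$ from disjoint batches of these pins. Some batch contains a repeated node with negligible probability $O(Jk^2/n)$. By Pinsker's inequality, we may therefore assume the following at negligible cost. Given $\mathcal F_T$, the $f_j$ are independent multisets, and one of type $\tau$ consists of $\tau_r$ independent draws from each $\mu_r$.

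*Step 2: adjacent classes overlap.* We claim that for some $c_1\in(0,1)$, with high probability,
$$\mathrm{aff}(\mu_r,\mu_{r'})\ge\theta:=k^{c_1-1}/8\quad\text{for all adjacent }r,r'.\tag{5}$$

The *profile* of a node counts the interactions of each shape in $F$ that contain it. For a profile $y$, let $u$ be the smaller of its masses under $\mathrm{Poi}(Dw_r)$ and $\mathrm{Poi}(Dw_{r'})$. If $\delta<\infty$, choose $y=0$, so that $u\asymp1$. If $\delta=\infty$, use (1) to choose $y$ with $|y|=O(D)$ and $u=e^{-D(\mathrm{CH}(w_r,w_{r'})+o(1))}$. Since $\mathrm{CH}(w_r,w_{r'})<\beta$, in both cases $u\ge k^{c_1-1}$ for a suitable $c_1$. Also $u\ge1/\lambda$, because $k\le\lambda$ when $\delta=\infty$.

Let $U$ be the set of nodes with profile $y$ that are not among the pins in $\mathcal F_T$. Given $z$, a node of class $r$ has profile $y$ with probability $(1+o(1))\mathrm{Poi}(Dw_r)(y)$. One interaction affects $O(k)$ profiles, so by the Efron–Stein inequality the number of such nodes has variance $O(mk^2)=O(n\lambda)$. Hence, with high probability,
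$$|U\cap\mathcal C_r|\ge un_r/2,\qquad |U\cap\mathcal C_{r'}|\ge un_{r'}/2.\tag{6}$$

Let $V=\{i\in U:\mu_r(i)\le\mu_{r'}(i)\}$, which is a function of $F$ and the pins, and set
$$Y=\frac{|V\cap\mathcal C_r|}{n_r}+\frac{|(U\setminus V)\cap\mathcal C_{r'}|}{n_{r'}}.$$
Then
$$\mathrm{aff}(\mu_r,\mu_{r'})\ge\mu_r(V)+\mu_{r'}(U\setminus V)=\mathbb E[Y\mid\mathcal F_T].$$

To bound $Y$, introduce a law $\bar{\mathbb P}$ with the same labels, shapes and pins, under which the incidence entries of $F$ are independent Poisson variables with means $kt_{a_pz_i}/n_{z_i}$. The true law arises by conditioning each interaction to have the prescribed number of nodes in each class, all distinct. Each of these at most $dm$ independent conditions has probability $\Omega(1/k)$. Thus
$$\mathbb P\le e^{O(m\log k)}\,\bar{\mathbb P}.$$
Keep $V$ as the same function of the data, with $V=\varnothing$ on data that are impossible under $\mathbb P$.

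Under $\bar{\mathbb P}$, permuting the labels within $U$ leaves the joint probability of labels and data unchanged. Given the data and the class counts in $U$, those labels are therefore uniformly arranged. On (6), Hoeffding's inequality for sampling without replacement gives
$$\frac{|V\cap\mathcal C_r|}{|U\cap\mathcal C_r|}\ge\frac{|V|}{|U|}-\frac14,\qquad \frac{|(U\setminus V)\cap\mathcal C_{r'}|}{|U\cap\mathcal C_{r'}|}\ge\frac34-\frac{|V|}{|U|},$$
except with $\bar{\mathbb P}$-probability $e^{-\Omega(un)}$. Together with (6), these inequalities imply $Y\ge u/4$.

Since $m\log k=O(nk^{-1}\log^2k)=o(un)$, we also have $Y\ge u/4$ with high probability under $\mathbb P$. By Markov's inequality, $\mathbb P(Y\ge u/4\mid\mathcal F_T)\ge1/2$ with high probability. This proves (5).

*Step 3: the overlap hides one node.* Condition on $\mathcal F_T$ satisfying (5). For adjacent $r,r'$, there are laws $\mu,\tilde\mu_r,\tilde\mu_{r'}$ with
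$$\mu_r=\theta\mu+(1-\theta)\tilde\mu_r,\qquad \mu_{r'}=\theta\mu+(1-\theta)\tilde\mu_{r'}.$$
Compare the types $kt_b-\mathbf 1_r$ and $kt_b-\mathbf 1_{r'}$, where both classes occur in $t_b$. The numbers of draws from $\tilde\mu_r$ and $\tilde\mu_{r'}$ are independent binomials. Given these two numbers, the multiset has the same law under both types.

Between the two types, each binomial changes its number of trials between some $\ell\ge k-1$ and $\ell+1$. The ratio of the two mass functions at $x$ is
$$\frac{(\ell+1)\theta}{\ell+1-x}.$$
Since $\ell\theta=\Omega(k^{c_1})$, binomial tail bounds make this ratio $1+O(k^{-c_1/4})$, except with probability $e^{-\Omega(k^{c_1/2})}$ under either law.

Follow a path of at most $d$ adjacent classes of $t_{b_j}$ from $r_j$ to $r'_j$. The two conditional laws of $f_j$ then satisfy
$$P_j(E)\le e^{\epsilon_1}P'_j(E)+\epsilon_2,\qquad \epsilon_1=O(k^{-c_1/4}),\quad \epsilon_2=e^{-\Omega(k^{c_1/2})}.$$
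Equivalently, the measure $\min\{P_j,e^{\epsilon_1}P'_j\}$ has mass at least $1-\epsilon_2$. Taking products gives the same inequality for $(f_1,\dots,f_J)$, with $J\epsilon_1$ and $J\epsilon_2$. Here $J\epsilon_1=o(\lambda)$, and $J\epsilon_2=o(1)$ because $J=O(k\log k)$. Averaging over $\mathcal F_T$, the failure of (5) adds only $o(1)$. ∎

**Proof of Theorem 3(a).** By Lemma 6, there are shapes $a\ne b$ of equal size and a histogram $x$ with $|x|\le C\lambda$ such that
$$M_b(x)\ge M_a(x)=e^{-\lambda(I+o(1))}.$$
Let $A_p^a$ be the event that $a_p=a$, $p$ is simple, and $X_p$ has histogram $x$. Define $A_p^b$ likewise. Let $Y_p$ consist of the observed hypergraph and the shapes of all interactions disjoint from $e_p$. We claim that
$$\mathrm{Law}(Y_p\mid A_p^a)\preceq\mathrm{Law}(Y_p\mid A_p^b).\tag{7}$$

The model is invariant under permutations of nodes and of interaction indices. So under both conditionings, the pair consisting of $e_p$ and its pattern is uniform on the same set. Fix this pair, with $e_p=S$. Condition also on the labels in $S$, say $\zeta$ on the left and $\zeta'$ on the right. It suffices to prove (7) uniformly in these choices. We make three changes, each negligible in total variation.

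1. By Lemma 7, we may ignore the effect of the pattern on the law of the labels outside $S$.
2. Those labels are then exchangeable, with class sizes $n_r-kt_{ar}$ on the left and $n_r-kt_{br}$ on the right. By symmetry, $(n_r)$ still has its prior law. Shifting this multinomial vector by $\mathbf 1_r-\mathbf 1_{r'}$ costs $O(n^{-1/2})$. So at cost $O(k/\sqrt n)$, we may use one law on both sides.
3. Given $z$, the interactions that miss $S$ are independent, and are uniform in $S^c$ given their shapes. Their shape probabilities differ from $q$ by factors $1+O(k^2/n)$. Replacing these probabilities by $q$ costs $O(mk^4/n^2)=O(\lambda^2/m)$ in divergence.

What remains are the sets $e_j\setminus S$ for the interactions meeting $S$. Given $z$, these are independent and uniform, with types determined by their marks and by $\zeta$ or $\zeta'$. For constant $k$, the type is the mark itself, so the two laws agree. For $k\to\infty$, Lemma 8 applies. This proves (7).

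Let $N=\sum_p1\{A_p^a\}$. By Lemma 7, uniformly in $z$,
$$\mathbb E[N\mid z]\sim\mathbb EN=me^{-\lambda(I+o(1))},$$
and by hypothesis this is at least a fixed positive power of $m$.

To see that $N$ concentrates, condition on $z$ and resample interaction $j$ as $e'_j$. This lowers $N$ by at most $L_j$, the number of $p$ for which $A_p^a$ holds and $e_p$ meets $e_j\cup e'_j$. On $A_p^a$, at most $1+C\lambda$ of the $e_j$ meet $e_p$, and on average $O(\lambda)$ of the $e'_j$ do. Hence $\sum_j\mathbb E[L_j\mid z]=O(\lambda)\mathbb EN$. Also $\max_jL_j\le\log^2n$, except with probability $n^{-\omega(1)}$. The Efron–Stein inequality gives $\mathrm{Var}(N\mid z)=O(\log^3n)\,\mathbb EN$. Therefore $N\ge\mathbb EN/2$ with high probability.

Now fix an estimator and put $v=me^{-\lambda(I+\varepsilon)}$. Let $\mathcal S$ be the event that the estimator makes at most $v$ errors, without relabeling. Let $E_p$ be the event that $\hat a_p=a$ and there are at most $v$ errors among the interactions disjoint from $e_p$. This event is determined by $Y_p$. Since $\mathbb P(A_p^a)=O(\mathbb P(A_p^b))$, relation (7) gives
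$$\mathbb P(A_p^a\cap E_p)\le e^{o(\lambda)}\,\mathbb P(A_p^b\cap E_p)+o(\mathbb P(A_p^a)).$$

On $A_p^b\cap E_p$, interaction $p$ is an error, and there are at most $v+1+C\lambda$ errors in all. So at most that many of these events can occur together. On $\mathcal S$, at least $N-v$ of the events $A_p^a\cap E_p$ occur. Summing over $p$,
$$\mathbb E\big[(N-v)_+1_{\mathcal S}\big]\le e^{o(\lambda)}(v+1+C\lambda)+o(\mathbb EN)=o(\mathbb EN).$$
Since $N-v\ge\mathbb EN/3$ with high probability, $\mathbb P(\mathcal S)\to0$. A union bound over the $K!$ relabelings of the estimator completes the proof. ∎

For the upper bound we may assume $I>0$, since otherwise it is trivial. We start with a standard use of Grothendieck's inequality, in the manner of Guédon and Vershynin (2016). Write $\|A\|_{\infty\to1}$ for the maximum of $u^\top Av$ over sign vectors $u,v$.

**Lemma 9 (Rough clustering).** Let $A^*$ be an $N\times N$ block matrix whose row and column blocks have size $\Omega(N)$, and whose block values form a fixed matrix with distinct rows. Given $A$ with $\|A-A^*\|_{\infty\to1}=o(N^2)$, one can find the row blocks in polynomial time with $o(N)$ errors.

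*Proof.* The matrix $A^*$ lies in the convex set of matrices $(\langle u_i,v_j\rangle)$ whose vectors have length at most a suitable constant. Compute the Frobenius projection $\hat A$ of $A$ onto this set by semidefinite programming. Grothendieck's inequality bounds the inner product of any matrix $M$ with a member of the set by $O(\|M\|_{\infty\to1})$. Hence
$$\|\hat A-A^*\|_F^2\le2\langle A-A^*,\hat A-A^*\rangle=o(N^2).$$
Cluster the rows of $\hat A$ by least squares, trying all choices of centers among the rows. This is within a constant factor of optimal, so the fitted matrix is also within $o(N^2)$ of $A^*$ in squared Frobenius norm. Distinct rows of $A^*$ are at squared distance $\Omega(N)$, so only $o(N)$ rows are misplaced. ∎

A *symmetry* is a pair of permutations, of classes and of shapes, that preserves $\rho$, $q$ and $(t_{ar})$. A *fresh* interaction is a new draw given $z$.

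**Lemma 10 (Pilot estimates).** From $o(m)$ interactions one can compute the following with high probability, in polynomial time under the conditions of Theorem 3(b).

(i) For constant $k$: node labels $\hat z$ with $o(n)$ errors, up to a symmetry.

(ii) For $k\to\infty$: a map $\phi$ from node sets to $[K]$ with the following property. For some permutation $\sigma$, a fresh interaction of shape $a$ has $\phi=\sigma(a)$ with probability $1-o(1)$. This remains true, uniformly, if it is conditioned to contain a given node.

*Proof.* (i) Use $m_0=\lceil n\sqrt\lambda\rceil$ interactions. Let $\mathcal Q$ be the law of a type vector. For a stochastic matrix $W$, let $\mathcal QW$ be its law after each node is relabeled independently according to $W$.

For a labeling $\hat z$, let $W_{rr'}$ be the fraction of $\mathcal C_r$ that it labels $r'$. By Hoeffding's inequality and a union bound over $d^n$ labelings, the empirical law of the $\hat z$-types in the pilot is $\mathcal QW+o(1)$ for all $\hat z$ at once. Choose $\hat z$ to bring this empirical law and its own class proportions as close as possible to $(\mathcal Q,\rho)$. Every limit point of the resulting $W$ satisfies $\mathcal QW=\mathcal Q$ and $\rho W=\rho$.

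The closure of the powers of such a $W$ is a compact semigroup, so it contains an idempotent $W_\infty$ with the same two properties. An idempotent stochastic matrix with positive stationary vector $\rho$ resamples the class from $\rho$ within the parts of some partition of $[d]$. Consequently, $\mathcal Q(\tau)\prod_r\tau_r!\rho_r^{-\tau_r}$ depends only on the totals of $\tau$ over the parts. Since
$$\nu_r(\chi)=\mathcal Q(\chi+\mathbf 1_r)\,\frac{\chi_r+1}{k\rho_r},$$
two classes $r\ne r'$ in one part would have $\nu_r=\nu_{r'}$. Moving one node from $r$ to $r'$ would then connect two types at zero cost in (2), contradicting $I>0$. So $W_\infty$ is the identity. Thus $W$ has a stochastic inverse, and is a permutation matrix giving a symmetry.

If $\Sigma$ is nonsingular, let $A$ be $n^2/m_0$ times the pilot's matrix of node co-occurrence counts, with zero diagonal. Its off-diagonal means are $\Sigma_{rr'}/(\rho_r\rho_{r'})+o(1)$. Hoeffding's inequality and a union bound over $4^n$ pairs of sign vectors verify the hypothesis of Lemma 9. The search above can then be restricted to the $d!$ namings of the resulting clusters.

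(ii) Put $\lambda_0=\sqrt{\min\{k,\lambda\}}$ and $D_0=\lambda_0/k\to0$. Use three batches of $m_0=\lceil n\lambda_0/k^2\rceil$ interactions each. Let $R_1,R_2$ be the incidence matrices of the first two. Set to zero each row of $R_1$ containing two or more ones. With high probability this removes $o(m_0k)$ ones.

Let $A=(n/k^2)R_1^\top R_2$ and $G_{ab}=\sum_rt_{ar}t_{br}/\rho_r$. The matrix $G$ is a Gram matrix of distinct vectors, so its rows are distinct. Given $z$, $R_1$ and the shapes, the mean of $A$ is within $o(m_0^2)$ of $(G_{a_pa_{p'}})$ in entrywise $\ell_1$ norm.

For a sign vector $u$, the vector $R_1u$ has entries in $\{0,\pm1\}$, of which $O(D_0n)$ are nonzero. Thus $u^\top R_1^\top R_2v$ is a signed sum of $O(m_0k)$ sampled entries, whose variances total $O(m_0\lambda_0)$. Bernstein's inequality applies to sampling without replacement (Hoeffding, 1963, Theorem 4). It bounds the probability of a deviation $\eta m_0\lambda_0$ by $e^{-\Omega(\eta^2m_0\lambda_0)}$ for $\eta\in(0,1)$. A union bound over $4^{m_0}$ pairs $u,v$, followed by Lemma 9, clusters the first batch with $o(m_0)$ errors.

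Let $V_b$ be the union of the interactions in the cluster corresponding to shape $b$. Then $|V_b\cap\mathcal C_r|/n_r=D_0(w_{rb}+o(1))$. For a fresh $e$ of shape $a$, the count $|e\cap V_b|$ has mean $\lambda_0(g_{ab}+o(1))$ and variance $O(\lambda_0)$, even if $e$ is conditioned to contain a given node. Hence $(|e\cap V_b|/\lambda_0)_b\to g_a$ in probability. The points $g_a=(q_bG_{ab})_b$ are distinct. Clustering these vectors for the third batch locates the $K$ points, and $\phi$ chooses the nearest one. ∎

When $k\to\infty$, we must still match the values of $\phi$ to the shapes. Apply $\phi$ to the remaining interactions. Up to the permutation $\sigma$, frequencies and medians consistently estimate $q$, the sizes $|t_a|$, and the vectors $g_a$, the last from counts of intersecting interactions.

If $\delta>0$, also record the empirical law of the nodes' $\phi$-profiles divided by $D$. Each profile is multinomial with mean $D(w_{z_i}+o(1))$, up to $\sigma$. Averages over nodes of bounded functions of the profiles have variance $O(\lambda/n)$, by the Efron–Stein inequality. So the empirical law converges to the $\rho$-mixture of the laws of $\delta^{-1}\mathrm{Poi}(\delta w_r)$, or of the point masses at $w_r$ if $\delta=\infty$.

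There are finitely many permutations, so we can rename the values of $\phi$ so that, with high probability, $\sigma$ preserves all these objects. If $\delta>0$, identifiability of finite Poisson mixtures shows that $\sigma$ permutes the pairs $(\rho_r,w_r)$. As $t_{ar}=\rho_rw_{ra}/q_a$, it is then part of a symmetry. If $\delta=0$, the final test will use only the sizes and the $g_a$. In either case, each such naming gives the same procedure up to relabeling. By a union bound over these namings, we may assume that $\sigma$ is the identity and that $\phi$ depends only on the pilot.

**Lemma 11 (Estimating marks).** From the pilot estimates one can compute, in polynomial time, arrays $\hat X_p$ with $|\hat X_p|\le|X_p|$ and the following property. There is an event $\mathcal E$ of high probability such that, for every fixed $\eta>0$ and uniformly in $p$,
$$\mathbb P\big(\mathcal E,\ |\hat X_p-X_p|>\eta\lambda\big)\le e^{-\omega(\lambda)}.$$

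*Proof.* Split the non-pilot interactions evenly into a constant number $B$ of folds. For each fold, we use the interactions outside it to build a rule for estimating the mark of $e$ at $i\in e$. With high probability, the rule will err with probability $o(1)$ on a fresh interaction conditioned to contain $i$, uniformly in $i$. Let $\mathcal E$ be the event that this holds for every fold.

For constant $k$, use the $\hat z$-type of $e\setminus\{i\}$. For $\beta=\infty$, use $\phi(e)$.

In the remaining case, $k\to\infty$ and $\beta<\infty$, so $D\to\infty$. Let $y_i$ be the $\phi$-profile of node $i$ in the other folds. It is multinomial with mean $D'(w_{z_i}+o(1))$, where $D'=(1-1/B)D$. Give class $r$ the score
$$\ell_r(y_i)=\sum_by_{ib}\log(w_{rb}+\eta_0)-D'|w_r|.$$
If $z_i=r$, Markov's inequality applied to $e^{(1-s)(\ell_{r'}-\ell_r)}$ gives
$$\frac{\log\mathbb P(\ell_{r'}\ge\ell_r)}{D'}\le\sum_bw_{rb}\Big(\frac{w_{r'b}+\eta_0}{w_{rb}+\eta_0}\Big)^{1-s}-s|w_r|-(1-s)|w_{r'}|+o(1).$$
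As $\eta_0\downarrow0$, the main term tends to $-H_s(w_r,w_{r'})$. Distinct nonadjacent classes have $\mathrm{CH}>\beta$. So for large $B$ and small $\eta_0$, the probability is at most $e^{-\beta'D}=o(1/k)$ for all such pairs, with some $\beta'>\beta$.

Call a node *bad* if some other class, not adjacent to its own, scores at least as high as its own. With high probability there are $o(n/k)$ bad nodes. A fresh interaction containing $i$ then has no bad node outside $i$, with probability $1-o(1)$. Given $\phi(e)=a$, assign each node of $e\setminus\{i\}$ its best class among those occurring in $t_a$. If $a$ is correct and none of these nodes is bad, each lands in its correct component. The component that is one node short is that of $i$. This gives the required rule.

Form $\hat X_p$ from the estimated marks, omitting pilot interactions. Condition on $z$, on $e_p$, and on the interactions outside a fold whose rule is accurate. The number of other interactions in the fold that leave a wrong mark on $e_p$ is binomial with mean $o(\lambda)$. Given just $z$ and $e_p$, the same is true of the number of other pilot interactions meeting $e_p$. Such a binomial exceeds any fixed positive multiple of $\lambda$ with probability $e^{-\omega(\lambda)}$. ∎

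**Proof of Theorem 3(b).** If $\delta=0$, first replace each array by its row of column sums, and $M_a$ by $\mathrm{Poi}(\lambda g_a)$. Lemma 6 and the last assertion of Lemma 7 remain valid, with Lemma 6(iii) now given by (1).

Fix a small $\eta>0$. If $|\hat X_p|>C\lambda$, label $p$ arbitrarily. Otherwise, among shapes $b$ with $k|t_b|=|e_p|$, choose one maximizing
$$\max\big\{M_b(y):\ 0\le y\le\hat X_p,\ |\hat X_p-y|\le\eta\lambda\big\}.$$
There are at most $2^{C\lambda}=n^{O(1)}$ candidates $y$. Each $M_b(y)$ is computed by dynamic programming over the rows, tracking the $d$ class counts. So this step takes polynomial time.

Let $\vartheta=\eta^{2\eta\lambda}\exp(-\eta\lambda\max_a|g_a|)$. By Lemma 6(ii), deleting at most $2\eta\lambda$ items multiplies any $M_b$ by at least $\vartheta$.

Suppose that $a_p=a$, $X_p=x$ and $|\hat X_p-x|\le\eta\lambda$. The entrywise minimum $x\wedge\hat X_p$ is a candidate, so shape $a$ scores at least $\vartheta M_a(x)$. If $b\ne a$ is chosen, its maximizer $y$ therefore has $M_b(y)\ge\vartheta M_a(x)$. The array $x\wedge y$ arises from each of $x$ and $y$ by at most $2\eta\lambda$ deletions. Hence
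$$\mathrm{aff}(M_a,M_b)\ge\min\{M_a(x\wedge y),\,M_b(x\wedge y)\}\ge\vartheta^2M_a(x).$$

By Lemma 6(iii), such an error requires $M_a(x)\le\vartheta^{-2}e^{-\lambda(I-o(1))}$. Sum over the $e^{o(\lambda)}$ histograms with $|x|\le C\lambda$, using Lemmas 7 and 11:
$$\mathbb P(\mathcal E,\ \hat a_p\ne a_p)\le\vartheta^{-2}e^{-\lambda(I-o(1))}+e^{-\lambda(I+1)}+e^{-\omega(\lambda)}.$$
For small enough $\eta$ and large $n$, this is at most $e^{-\lambda(I-\varepsilon/2)}$. Markov's inequality completes the proof. ∎

**Proof of Corollary 5.** By Theorem 3, perfect clustering is achievable if $cI>1$ and fails if $cI<1$. The first two rows follow from Example 2, as does the last, where $\delta=0$.

In the third row, $\log m\sim\log n$, $\delta=\infty$ and $\beta=\gamma/c$. Thus $I=3$ for $c>\gamma/h$, and $I=h$ for $c<\gamma/h$. This gives the stated $c^*$, with Remark 4 covering the case $c=\gamma/h\ne c^*$.

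Finally, if $h/3<\gamma<1$ and $c<c^*=\gamma/h$, then $cI=ch<\gamma$. Theorem 3(a) with small $\varepsilon$ gives at least $m^{1-\gamma}$ errors. ∎
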